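# A Short Proof of the Hardness of Finding Strong-Weak Solutions in Bilevel Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the α-strong-weak model of a bilevel linear program (BLP), the follower breaks ties in the leader's favor with probability $\alpha$ and against the leader with probability $1-\alpha$. Lagos and Prokopyev proved that, for each fixed $\alpha\in(0,1)$, this model is strongly NP-hard even if optimal optimistic and pessimistic solutions of the same BLP are given. This note presents a simpler proof of their theorem. We reduce from 3SAT so that the optimistic value of a leader's decision tests whether a set of literals meets every clause, while the pessimistic value tests whether that set is consistent. Either test alone is trivial to pass, and passing both amounts to satisfying the formula. The constructed BLP has all its data in $\{-1,0,1\}$ and does not depend on $\alpha$.

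**Keywords:** bilevel linear programming, strong-weak model, optimistic and pessimistic solutions, NP-hardness

## 1 Introduction

In a bilevel program, a *leader* commits to a decision $x$, and a *follower* answers with an optimal solution $y$ of a problem that depends on $x$. The leader's cost depends on both choices; see [7] for background. We study bilevel linear programs (BLPs) without coupling constraints:

$$[\text{BLP}]:\qquad \text{“}\min_{x\in\mathbb X}\text{”}\quad c^\top x+d_1^\top y\qquad\text{subject to}\quad y\in\mathcal R(x),$$

where the leader's feasible set and the follower's *rational reaction set* are

$$\mathbb X:=\{x\mid A_1x\le b_1,\ x\ge0\},\qquad \mathcal R(x):=\operatorname*{argmax}_y\,\{d_2^\top y\mid A_2x+By\le b_2,\ y\ge0\}.$$

The quotation marks indicate that the leader's cost is ambiguous when $\mathcal R(x)$ has several elements. Resolving the ambiguity for or against the leader gives the *optimistic* and *pessimistic* models:

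$$[\text{BLP}^{\text{opt}}]:\qquad f^*:=\min_{x\in\mathbb X}f(x),\qquad f(x):=c^\top x+\min_{y\in\mathcal R(x)}d_1^\top y,$$

$$[\text{BLP}^{\text{pes}}]:\qquad f_p^*:=\min_{x\in\mathbb X}f_p(x),\qquad f_p(x):=c^\top x+\max_{y\in\mathcal R(x)}d_1^\top y.$$

The NP-hardness of BLPs goes back to Jeroslow [10] and to Ben-Ayed and Blair [3], and strong NP-hardness to Hansen et al. [9]. More recent work treats restricted dimensions, such as a single leader's variable [14] or few follower's variables or constraints [4]. Zare et al. [15] showed that each of the two models above stays NP-hard when an optimal solution of the other is supplied.

The *α-strong-weak* model [1, 5] interpolates between the two. For a probability of cooperation $\alpha\in[0,1]$, it reads

$$[\alpha\text{-BLP}]:\qquad f_\alpha^*:=\min_{x\in\mathbb X}f_\alpha(x),\qquad f_\alpha(x):=\alpha f(x)+(1-\alpha)f_p(x).$$

Our *main result* is a new proof of the following theorem.

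**Theorem 1** (Lagos and Prokopyev [11]). *Fix $\alpha\in(0,1)$. Then α-BLP is strongly NP-hard, even if the input includes an optimal solution of $\mathrm{BLP}^{\mathrm{opt}}$ and an optimal solution of $\mathrm{BLP}^{\mathrm{pes}}$ for the same instance.*

The only earlier proof known to us is the one in [11]. It encodes 3SAT in the leader's constraints and adds two switch variables that provide known optimistic and pessimistic optima. A cost coefficient depending on $\alpha$ is tuned so that, for a satisfiable formula, neither switch pays off in the strong-weak model. The verification takes two cases for the pessimistic model and four for the strong-weak model.

We instead split satisfiability into two requirements on a set of literals: it must meet every clause, and it must contain no complementary pair. The function $f$ tests the first requirement and $f_p$ tests the second. Choosing all literals is then optimal for $f$, and choosing none is optimal for $f_p$, but the two functions have a common minimizer only if the formula is satisfiable. No switches, tuned coefficients or integrality arguments are needed.

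The individual devices that we use are not new. Bounding a follower's variable by both $x_i$ and $1-x_i$ is the standard way to penalize fractional decisions [2, 12], and it also appears in [11]. Constraint (1d) below is a version of it with one variable per literal. An adversary who chooses freely from a decision-dependent polyhedron appears in the 3SAT reduction of Nohadani and Sharma [13] for robust optimization. Our contribution is to assign the two requirements to the follower's two modes of response.

Section 2 contains the whole proof, which relies only on the NP-completeness of 3SAT. Section 3 collects some further observations. We write $\mathbf 0$ and $\mathbf 1$ for the all-zeros and all-ones vectors.

## 2 Main result: proof of Theorem 1

An instance of **3SAT** consists of Boolean variables $u_1,\dots,u_n$ and clauses $C_1,\dots,C_m$, each a set of three literals from $L:=\{u_1,\bar u_1,\dots,u_n,\bar u_n\}$. Deciding whether some truth assignment makes at least one literal true in every clause is NP-complete [6, 8].

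Given such an instance, let the leader control $x=(x_\ell)_{\ell\in L}$ and the follower control $y=(y_0,y_1,\dots,y_n)$ in the following BLP:

$$
\begin{aligned}
\text{“}\min_{x}\text{”}\quad & \sum_{i=1}^n y_i-y_0 && && \text{(1a)}\\
\text{s.t.}\quad & 0\le x_\ell\le1, && \forall \ell\in L, && \text{(1b)}\\
& y\in\operatorname*{argmax}_{y\ge0}\quad 0 && && \text{(1c)}\\
& \qquad\text{s.t.}\quad y_i\le x_{u_i},\quad y_i\le x_{\bar u_i}, && \forall i\in\{1,\dots,n\}, && \text{(1d)}\\
& \qquad\phantom{\text{s.t.}}\quad y_0\le1,\quad y_0\le\sum_{\ell\in C_j}x_\ell, && \forall j\in\{1,\dots,m\}. && \text{(1e)}
\end{aligned}
$$

For $x\in\mathbb X=[0,1]^L$, define

$$s(x):=\min\Big\{1,\ \min_{1\le j\le m}\sum_{\ell\in C_j}x_\ell\Big\}\in[0,1],\qquad p(x):=\sum_{i=1}^n\min\{x_{u_i},x_{\bar u_i}\}\ge0.$$

The follower's objective is constant, so $\mathcal R(x)$ is the nonempty box given by $0\le y_0\le s(x)$ and $0\le y_i\le\min\{x_{u_i},x_{\bar u_i}\}$ for $i=1,\dots,n$. Minimizing and maximizing (1a) over this box, one coordinate at a time, gives

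$$f(x)=-s(x),\qquad f_p(x)=p(x),\qquad f_\alpha(x)=-\alpha\,s(x)+(1-\alpha)\,p(x).\tag{2}$$

These functions are continuous, so they attain their minima on $\mathbb X$.

**Lemma 1.** *In model (1), the pair $x=\mathbf 1$, $y=(1,0,\dots,0)$ is an optimal optimistic solution, and the pair $x=\mathbf 0$, $y=\mathbf 0$ is an optimal pessimistic solution.*

*Proof.* By (2), every $x\in\mathbb X$ satisfies $f(x)\ge-1=f(\mathbf 1)$ and $f_p(x)\ge0=f_p(\mathbf 0)$. The stated responses are feasible and attain these values. ∎

**Lemma 2.** *Let $\alpha\in(0,1)$. In model (1), $f_\alpha^*\ge-\alpha$, with equality if and only if the **3SAT** instance is satisfiable.*

*Proof.* By (2), $f_\alpha(x)\ge-\alpha$, with equality exactly when

$$s(x)=1\quad\text{and}\quad p(x)=0.\tag{3}$$

($\Leftarrow$) Given a satisfying assignment, put $x_\ell=1$ for the true literals and $x_\ell=0$ for the false ones. Every clause contains a true literal and every complementary pair contains a false one, so (3) holds.

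($\Rightarrow$) Let $x$ satisfy (3), and put $T:=\{\ell\in L\mid x_\ell>0\}$. Since $p(x)=0$, the set $T$ contains no complementary pair, so some assignment makes all its literals true. Since $s(x)=1$, the set $T$ meets every clause, so this assignment is satisfying. ∎

**Proof of Theorem 1.** Model (1) and the two solutions in Lemma 1 can be written down in polynomial time, and all their entries lie in $\{-1,0,1\}$. By Lemma 2, the **3SAT** instance is satisfiable if and only if $f_\alpha^*\le-\alpha$. Equivalently, it is satisfiable if and only if any given optimal α-strong-weak solution $x$ meets (3), which can be checked in polynomial time. Hence computing the optimal value and finding an optimal solution are both strongly NP-hard, even with the optimistic and pessimistic solutions supplied. ∎

## 3 Concluding remarks

Model (1) does not involve $\alpha$, so one family of instances proves Theorem 1 for all $\alpha\in(0,1)$ at once. If a nonzero follower's objective is preferred, the follower can be asked to maximize an extra variable in $[0,1]$ that appears nowhere else. This leaves (2) unchanged.

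The construction also recovers the observation in [11] that misjudging the follower can be arbitrarily costly. For a satisfiable formula, (2) gives

$$f_\alpha(\mathbf 1)-f_\alpha^*=(1-\alpha)n\qquad\text{and}\qquad f_\alpha(\mathbf 0)-f_\alpha^*=\alpha.$$

Multiplying (1a) by a constant $M>0$ multiplies both losses by $M$.

Finally, one might suspect that the hardness comes from supplying unhelpful optima when better ones exist. A small modification rules this out: for fixed $\alpha\in(0,1)$, finding an optimal α-strong-weak solution remains strongly NP-hard when the supplied optimistic and pessimistic leader's decisions are the *unique* optimal ones.

To see this, let $\delta:=\min\{\alpha,1-\alpha\}$. Round $x\in\mathbb X$ to a truth assignment by making true, in each complementary pair, a literal with the larger value. If this assignment falsifies a clause, then the literals of that clause are the smaller members of distinct pairs. In that case $s(x)\le p(x)$, and therefore

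$$f_\alpha(x)\ge(1-2\alpha)\,s(x)\ge\min\{0,1-2\alpha\}=-\alpha+\delta.\tag{4}$$

Now write $|x|:=\sum_{\ell\in L}x_\ell\in[0,2n]$. Give the follower two more variables $v,w\in[0,|x|]$, and replace (1a) by

$$M\Big(\sum_{i=1}^n y_i-y_0\Big)+v-w,$$

where $M:=Kn$ for a fixed integer $K>2/\delta$. All data remain polynomially bounded. The optimistic and pessimistic objectives become $-Ms(x)-|x|$ and $Mp(x)+|x|$, whose unique minimizers are $\mathbf 1$ and $\mathbf 0$, respectively. The strong-weak objective becomes $Mf_\alpha(x)+(1-2\alpha)|x|$, with $f_\alpha$ as in (2), and its last term varies by at most $2n$ over $\mathbb X$.

If the formula is satisfiable, comparison with a point satisfying (3) shows that every minimizer $x$ of this objective has $f_\alpha(x)\le-\alpha+2n/M<-\alpha+\delta$. By (4), its rounding satisfies every clause. Rounding an optimal solution and testing the resulting assignment therefore decides **3SAT**.
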